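# On the Convergence Rate of a Simple Self-Adaptive Evolutionary Algorithm and Its Dependence on the Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the discrete self-adaptive $(1,\lambda)$-ES of DeLaurentis, Ferguson and Hart has a convergence rate that is independent of where it starts. We consider symmetric, unimodal functions of one variable under a drift condition on the parameters, which we verify for all large $\lambda$ and for one setting with $\lambda=5$. The answer depends on the arithmetic of the contraction factor $\gamma\in(1/2,1)$. For every rational $\gamma$, and for all $\gamma$ outside a set of Hausdorff dimension zero, the normalized position has exactly one stationary law, and the algorithm converges linearly at the same rate from every initial state. If $1/\gamma$ is a Pisot number, there are infinitely many stationary laws. If $1/\gamma$ is the golden ratio, $\lambda$ is large, and contractions are proposed less often than unchanged step lengths, then the rate itself depends on the initial point, by a factor that tends to two. In that case no rate exists from a residual set of initial points.

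## 1 INTRODUCTION

Evolution strategies (ESs) are usually compared through their rate of linear convergence. This presumes that the rate is a property of the algorithm and the objective function, and that the initial point only affects a transient. For ESs with continuous mutations, this is justified by the ergodicity of the position measured in units of the step length.

DeLaurentis, Ferguson and Hart [5] introduced a self-adaptive $(1,\lambda)$-ES, Algorithm A, that can generate only six points in each iteration. The step length is multiplied by $\gamma$, $1$ or $1/\gamma$, and a step of that length is taken to the left or right. They used this discreteness to study almost sure convergence. However, discreteness also confines the normalized position to a countable set determined by its initial value. Runs started in different sets never meet, so it is not clear that they should converge at the same speed.

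In this paper we ask whether Algorithm A nevertheless forgets its initial point. We work with symmetric, unimodal functions and assume a drift condition that keeps the algorithm stable. Section 3 shows that the initial point is forgotten for every rational $\gamma\in(1/2,1)$, and for all $\gamma$ outside a set of dimension zero. No initial point has to be excluded. Section 4 verifies the hypotheses, in particular for the mutation parameters used in the experiments of [5] with $\lambda=5$. Section 5 shows that some arithmetic hypothesis is necessary. Forgetting fails whenever $1/\gamma$ is a Pisot number, and for the golden section $\gamma=0.618\ldots$ and suitable parameters, the choice of initial point can nearly double the rate.

## 2 BACKGROUND

The analysis in [5] uses a super-martingale and does not provide a rate. Hart and DeLaurentis [9] extend this convergence theory to a class of separable problems. Exact rates have been obtained for other ESs. Auger [1] treats the standard self-adaptive $(1,\lambda)$-ES in one dimension. Auger and Hansen [2] develop the method in general, and Touré, Auger and Hansen [14] apply it to ESs with recombination. Recently, Gissler [8] has transferred linear convergence from quadratic models to local minima. The approach of [1, 2, 14] rests on the $\varphi$-irreducibility of the normalized chain, which fails for Algorithm A for every choice of parameters.

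The normalized chain of Algorithm A is a random composition of affine maps. Invariant densities for related systems are studied by Dajani and de Vries [4] and by Kalle and Maggioni [11]. Such results describe Lebesgue-typical initial points. They do not exclude singular stationary laws, and so they do not determine what happens from a given point such as $x_0/\sigma_0=10$. Excluding singular laws is our main task.

An algebraic integer $\beta>1$ is a *Pisot number* if its other conjugates have modulus less than one. It is a *Salem number* if they have modulus at most one, with equality for at least one of them. The exceptional role of Pisot numbers in random sums goes back to Erdős [6] and Garsia [7].

Our proof borrows ideas from the theory of self-similar measures. Hochman [10] obtains smoothness from entropy through the Berry–Esseen theorem, and Varjú [16] uses entropy averaged over shifted grids. We adapt the variance summation method of Kittle and Kogler [12], in which variance is collected from disjoint parts of a random walk. Those papers concern independent maps that contract on average. Here the maps expand on average, and their probabilities depend discontinuously on the state.

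## 3 ANALYSIS OF THE NORMALIZED CHAIN

### 3.1 OVERVIEW

Figure 1 describes Algorithm A. Throughout, $1/2<\gamma<1$, $\beta=1/\gamma$, and $\nu_1,\nu_2,\nu_3$ are positive with sum one.

> Given $x_0$ and $\sigma_0>0$
> For $t=1,2,\ldots$
> &emsp;For $i=1:\lambda$, independently
> &emsp;&emsp;draw $d^i\in\{\gamma,1,\beta\}$ with probabilities $\nu_1,\nu_2,\nu_3$
> &emsp;&emsp;draw $b^i\in\{-1,1\}$ uniformly
> &emsp;Choose $j$ minimizing $f(x_{t-1}+b^jd^j\sigma_{t-1})$, breaking ties uniformly
> &emsp;$\sigma_t=d^j\sigma_{t-1}$, $\;x_t=x_{t-1}+b^j\sigma_t$

Figure 1: Algorithm A.

**Assumption 1** *The function $f:\mathbf R\to\mathbf R$ is even, and it is strictly increasing on $[0,\infty)$.*

Write the selected factor as $\gamma^{k_t}$ with $k_t\in\{-1,0,1\}$, and the selected sign as $b_t$. We call $(k_t,b_t)$ a *move* and $S_t=k_1+\dots+k_t$ the *level*. By scale invariance we may take $\sigma_0=1$, so that $\sigma_t=\gamma^{S_t}$. The normalized position $z_t=x_t/\sigma_t$ satisfies

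$$z_t=\beta^{k_t}z_{t-1}+b_t=\beta^{S_t}(z_0+X_t),\qquad X_t=\sum_{u=1}^t b_u\gamma^{S_u}.\tag{1}$$

It is a Markov chain. We denote its transition operator by $\mathcal T$, write $P_z$ and $E_z$ when $z_0=z$, and let $g(z)=E_z(k_1)$.

Every move has probability at least $p_*=(\min_i\nu_i/2)^\lambda$. Let $\Delta$ be the finite set of midpoints of distinct pairs from $\{\pm\gamma,\pm1,\pm\beta\}$. On each component of $\mathbf R\setminus\Delta$ the ranking of the six moves is strict and constant. In particular, for $|z|>\beta$ we have $g(z)=-\delta$, where

$$\delta=1-\Big(1-\frac{\nu_3}2\Big)^\lambda+\Big(\frac{\nu_3}2\Big)^\lambda-\Big(\frac{1+\nu_1}2\Big)^\lambda+\Big(\frac{1-\nu_1}2\Big)^\lambda .$$

The maps $z\mapsto z\pm1$ are moves, and $z\mapsto\beta^{\pm1}z$ are compositions of two moves. Hence the compositions of moves form the group of maps $z\mapsto\beta^jz+y$ with $j\in\mathbf Z$ and $y\in\mathbf Z[\beta,\gamma]$. Each orbit $\mathcal O(z)$ of this group is a countable, closed, irreducible class of the chain.

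Our drift condition is a variant of the one used in [5].

**Assumption 2** *We have $\delta>0$, and there exist $c\ge0$ and $W>0$ such that $Z_t=\max(|x_t|,c\sigma_t)+W\sigma_t$ is a super-martingale from every initial state.*

**Assumption 3** *The number $\beta$ is neither Pisot nor Salem. Further, there exists $\kappa>0$ such that $|Q(\beta)|\ge e^{-\kappa n}$ whenever $Q$ is an integer polynomial of degree at most $2n$, the absolute values of its coefficients sum to at most $n$, and $Q(\beta)\neq0$.*

Section 4 discusses both assumptions. We say that Algorithm A *converges at rate $r$* if $t^{-1}\log(|x_t|+\sigma_t)\to-r$ almost surely.

The analysis has three stages. We first show that the level grows linearly while $z_t$ stays tight. We then show that $z_t$ cannot concentrate on short intervals, which also keeps it away from $\Delta$. Finally, we use this to write $z_t$, with positive probability, as a sum of many small, conditionally independent terms.

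### 3.2 ANALYSIS

Assumptions 1 and 2 hold throughout this section. The letters $C$ and $\theta$ denote positive constants that depend only on the parameters of the algorithm and may change from line to line.

**Lemma 1** *There exist $a,s>0$, $\rho<1$ and a compact interval $J$ such that $V(z)=(1+\max(|z|,c)/W)^a$ satisfies*

$$\mathcal TV\le\rho V+C\mathbf 1_J,\qquad E_z\big(\gamma^{sS_1}V(z_1)\big)\le\rho V(z).$$

**Proof.** Let $R=Z_1/Z_0$ and $k=k_1$. Then $R$ is uniformly bounded, $E_zR\le1$, and $R\to1$ uniformly as $|z|\to\infty$. Also $V(z_1)/V(z)=R^a\beta^{ak}$. For $|z|>\beta$ the law of $k$ is fixed and has mean $-\delta$, so we can choose $a\in(0,1)$ with $E_z\beta^{ak}<1$ there. The first inequality follows for a large enough $J$. Enlarge $J$ so that $E_z(R^ak)\le-\delta/2$ outside it.

With $s=a-q$, the second inequality concerns

$$E_z(R^a\beta^{qk})=E_zR^a+q\log\beta\;E_z(R^ak)+O(q^2).$$

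Outside $J$ this is at most $1-(q\delta/2)\log\beta+O(q^2)$. The steps of lengths $\gamma$ and $\beta$ away from the optimum give values of $Z_1$ that differ by at least $W(\beta-\gamma)$. Hence the variance of $R$ is bounded below on $J$, and strict concavity gives $\sup_JE_zR^a<1$. A small $q>0$ now works for all $z$. ∎

**Lemma 2** *There exists $\chi\in(0,1)$ such that for all $z$, all $t,n\ge0$ and all $\ell\in\mathbf Z$:*

*(a) $E_zV(z_t)\le CV(z)$;*

*(b) $P_z(S_t\le\chi t)\le V(z)e^{-\theta t}$ and $P_z(\min_tS_t\le-n)\le V(z)e^{-\theta n}$;*

*(c) $E_z\sum_{t\ge0}V(z_t)\mathbf 1\{S_t=\ell\}\le CV(z)$.*

**Proof.** Part (a) follows by iterating the first inequality of Lemma 1. By the second, $\rho^{-t}\gamma^{sS_t}V(z_t)$ is a super-martingale. Since $V\ge1$, Markov's inequality and the maximal inequality give (b).

The same super-martingale shows that, from a point of $J$, the expected number of times with $S_t=0$ is at most $C$. By the strong Markov property, for every $z$ and $\ell'$ the expected number of times with $z_t\in J$ and $S_t=\ell'$ is at most $C$. Lemma 1 also gives

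$$E_z\big(V(z_n);\ z_1,\dots,z_{n-1}\notin J\big)\le C\rho^nV(z).$$

Split the sum in (c) according to the last time $u<t$ with $u=0$ or $z_u\in J$. Since $t-u\ge|\ell-S_u|$, the sum is at most $CV(z)+C\sum_{\ell'}\sum_{n\ge|\ell-\ell'|}\rho^n\le CV(z)$. ∎

By (a) and the Borel–Cantelli lemma, $t^{-1}\log(1+|z_t|)\to0$ almost surely. Thus convergence at rate $r$ is equivalent to $S_t/t\to r/\log\beta$ almost surely. By (b), any such $r$ is positive.

The next lemma uses the fact that $\beta$ is expanding for a second absolute value, which selection does not control.

**Lemma 3** *If $\beta$ is neither Pisot nor Salem, then $P_z(X_t=y)\le CV(z)e^{-\theta t}$ for all $z$, $y$ and $t$.*

**Proof.** There is an absolute value $\|\cdot\|$ on $\mathbf Q(\beta)$ such that $A=\|\beta\|>1$ and $\|\cdot\|$ is unbounded on $\mathbf Z[\beta]\cap[-1,1]$. There are three cases.

- If $\beta$ is transcendental, take $\|Q(\beta)\|=e^{\deg Q}$ and consider $\beta^n-\lfloor\beta^n\rfloor$.
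- If $\beta$ is algebraic but not an algebraic integer, take a non-archimedean absolute value with $\|\beta\|>1$, and consider the same numbers.
- Otherwise $\beta$ has a conjugate $\beta'\ne\beta$ with $|\beta'|>1$. Take the corresponding embedding and consider $n\beta-\lfloor n\beta\rfloor$.

We may assume $y\in\mathbf Q(\beta)$. Let $w_t=\beta^{S_t}(X_t-y)$. Then $w_t$ obeys the same recursion as $z_t$, and the pair $(z_t,w_t)$ is a Markov chain. For $u\le t$,

$$w_u=\gamma^{S_t-S_u}w_t-\sum_{j=u+1}^tb_j\gamma^{S_j-S_u},\tag{2}$$

and the same identity holds for $z$.

Suppose that $w_t=0$, $S_t\ge\chi t$ and $|z_t|\le\beta^{\chi^2t/8}$. By Lemma 2, the last two conditions fail with probability at most $CV(z)e^{-\theta t}$. Call $u<t$ *steady* if $S_j-S_u\ge\chi(j-u)/2$ for all $u\le j\le t$. We count steady times as in Pliss's lemma [13]. The function $u\mapsto\min_{u\le j\le t}(S_j-\chi j/2)$ rises by at least $\chi t/2$ in total. It increases from $u$ to $u+1$ only when $u$ is steady, and then by at most one. So there are at least $\chi t/2$ steady times, and at least $\chi t/4$ of them satisfy $t-u\ge\chi t/4$. At each of these times, (2) shows that the pair lies in

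$$F=\{(z,w):|z|\le R,\ \|w\|\le R\},$$

where $R$ is a constant. It therefore suffices to show that the total number of visits to $F$ has a uniform geometric tail.

By Lemma 2(b), there is $R_1\ge1$ such that $\sum_{j\ge1}A^{-S_j}\le R_1$ with probability at least $1/2$ whenever $|z_0|\le R+1$. On this event, if $\|w_0\|>R_1(R+1)$, then $\|w_t\|\ge(\|w_0\|-R_1)/R_1>R$ for all $t$. Choose $y_0\in\mathbf Z[\beta]$ with $|y_0|\le1$ and $\|y_0\|>R+R_1(R+1)$. Translation by $y_0$ is a composition of some number $L$ of moves. From any point of $F$, with probability at least $p_*^L/2$, the chain makes these moves and never visits $F$ afterwards. This gives the geometric tail. ∎

**Corollary 1** *Suppose that Assumption 3 holds. For every interval $I$ of length $|I|\le1$, every $T\ge0$ and every $\ell$,*

$$P_z(z_T\in I)\le CV(z)\big(|I|^\theta+e^{-\theta T}\big),\tag{3}$$

$$E_z\sum_{t\ge T}\mathbf 1\{S_t=\ell,\ z_t\in I\}\le CV(z)\big(|I|^\theta+e^{-\theta T}\big).\tag{4}$$

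**Proof.** Distinct values of $X_n$ differ by at least $\gamma^ne^{-2\kappa n}$. Let $\kappa'=2\kappa+2$, and suppose that $|I|\le e^{-\kappa'n}$. By (1), for each of the $2n+1$ values of $S_n$, at most one value of $X_n$ puts $z_n$ in $I$. Lemma 3 gives $P_z(z_n\in I)\le CV(z)e^{-\theta n}$.

Apply this bound to the last $n=\min(T,\lfloor\log(1/|I|)/\kappa'\rfloor)$ iterations. Then (3) follows from Lemma 2(a). Inequality (4) follows from Lemma 2(c), summed over the $2n+1$ possible levels at time $t-n$. ∎

We next relate entropy to variance. Let $Y$ be a random variable with $E\log(2+|Y|)<\infty$, and let $U$ be independent of $Y$ and uniform on $[-\frac12,\frac12]$. With $H$ the Shannon entropy in bits, define for $h>0$

$$H(Y;h)=\int_0^1H(\lfloor Y/h+u\rfloor)\,du,\qquad v(Y;h)=E\operatorname{Var}(U\mid Y+hU).$$

**Lemma 4** *We have $H(Y;h/2)-H(Y;h)\le3\,v(Y;h)^{1/6}$.*

**Proof.** Take $h=1$, and write $v=v(Y;1)$. Let $u$ be uniform on $[0,1)$ and independent of $Y$, and realize $U$ as $\frac12$ minus the fractional part of $Y+u$. Then $Y+U=\lfloor Y+u\rfloor-u+\frac12$ carries the same information as the pair $(u,\lfloor Y+u\rfloor)$. Hence the left side equals $H(\operatorname{sign}U\mid Y+U)$.

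Let $q=P(U>0\mid Y+U)$, and let $U'$ be a conditionally independent copy of $U$ given $Y+U$. For every $\epsilon>0$,

$$2E\big(q(1-q)\big)=P(UU'<0)\le P(|U|\le\epsilon)+P(|U-U'|>\epsilon)\le2\epsilon+2v/\epsilon^2 .$$

Optimizing over $\epsilon$ gives $E(q(1-q))\le2v^{1/3}$. The binary entropy of $q$ is at most $2\sqrt{q(1-q)}$, so Jensen's inequality completes the proof. ∎

The following proposition is the central step. It shows that, from any initial point, a fixed fraction of time is spent outside any finite union of intervals of small total length.

**Proposition 1** *Suppose that Assumption 3 holds. For every $z_0$ there exist $c_1,C_1>0$ such that every finite union $\Gamma$ of bounded open intervals satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}P_{z_0}(z_t\notin\Gamma)\ge c_1-C_1|\Gamma|,$$

*where $|\Gamma|$ is the Lebesgue measure of $\Gamma$.*

**Proof.** For $\ell\ge0$, let $\tau_\ell$ be the first time at level $\ell$, and let $\zeta_\ell=z_{\tau_\ell}$. Let $v_n(z,i)$ be the value of $v(\zeta_n;2^{-i})$ under $P_z$.

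*Step 1: variance at many scales.* Since $\tau_n\ge n$, inequality (4) shows that an interval of length $2^{-n}$ contains $\zeta_n$ with probability at most $CV(z)2^{-\theta n}$. Thus

$$H(\zeta_n;2^{-n})\ge\theta n-C-C\log V(z).$$

Lemma 2(c) gives $E_zV(\zeta_n)\le CV(z)$. An integer random variable $Y$ has entropy at most $C+CE\log(1+|Y|)$, so for $i_0\ge0$,

$$H(\zeta_n;2^{-i_0})\le i_0+C+C\log V(z).$$

Summing Lemma 4 over the intermediate scales gives

$$3\sum_{i=i_0}^{n-1}v_n(z,i)^{1/6}\ge\theta n-i_0-C-C\log V(z).$$

Substitute $z=\zeta_\ell$, take expectations, and apply Jensen's inequality. We obtain a constant $c_0\in(0,1)$ with the following property. For every $i_0$ there is $n>i_0$ such that

$$\frac1{n-i_0}\sum_{i=i_0}^{n-1}E\,v_n(\zeta_\ell,i)\ge2c_0\qquad\text{for all }\ell\ge0.\tag{5}$$

*Step 2: disjoint windows.* Let $\omega\in(0,1)$ be a constant, which Step 3 will fix in terms of $z_0$ and $c_0$ only. Choose $K$ so large that $\eta=\omega/\sqrt K$ is smaller than the length of every component of $\Gamma$. For $i\ge0$, let $m(i)$ be the least integer with $2^{-i}\beta^{m(i)}\ge\eta$. Then $m(i)$ is nondecreasing and tends to infinity, and $2^{-i}\beta^{m(i)}<2\eta$.

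For $j=K,K-1,\dots,1$, choose integers $i_j^0<n_j$ that satisfy (5), with

$$m(i_K^0)\ge1,\qquad m(i_j^0)>m(n_{j+1})+n_{j+1}\quad(j<K).$$

Now let $M$ be large. By (5), for each $j$ there is $i_j\in[i_j^0,n_j)$ such that the average of $E\,v_{n_j}(\zeta_\ell,i_j)$ over $M<\ell\le2M$ is at least $2c_0$. Put

$$m_j=m(i_j),\qquad \epsilon_j=2^{-i_j}\beta^{m_j}\in[\eta,2\eta),\qquad \ell_j=N-m_j-n_j,$$

where $M<N\le2M$. The windows of levels $[\ell_j,N-m_j]$ are disjoint, increase with $j$, and lie below $N$.

The shifts $m_j+n_j$ are bounded independently of $M$. So for large $M$, the average over $N$ of the left side of

$$\frac1K\sum_{j=1}^KE\,v_{n_j}(\zeta_{\ell_j},i_j)\ge\frac{c_0}2\tag{6}$$

is at least $c_0$. This quantity lies in $[0,1]$, so (6) holds for at least $c_0M/2$ values of $N$. Fix such an $N$.

*Step 3: a perturbed run.* Let $U_1,\dots,U_K$ be independent and uniform on $[-\frac12,\frac12]$, and independent of the original run. Run a second copy of Algorithm A with the same mutations and tie-breaking variables. When it first reaches level $N-m_j$, add $\epsilon_j\gamma^NU_j$ to its position. This adds $2^{-i_j}U_j$ to its normalized position. Let $\mathcal C$ be the event that the two runs select the same moves up to time $\tau_N$.

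Let $0<\alpha<1/2$. By Kolmogorov's inequality, all partial sums of $\sum_j\epsilon_jU_j$ lie in $[-\alpha,\alpha]$, except with probability at most $\omega^2/(3\alpha^2)$. When they do, the normalized positions differ by at most $\alpha\gamma^{N-S_t}$ for as long as the moves agree. The moves can then first disagree only if

$$\operatorname{dist}(z_t,\Delta)\le\alpha\gamma^{N-S_t}\quad\text{for some }t\text{ with }\tau_{N-m_1}\le t<\tau_N .$$

For large $M$, such times satisfy $t\ge N/2$. Sum (4) over the levels in $[-N,N)$, and use Lemma 2(b) for the lower levels. This gives

$$P(\mathcal C^c)\le\frac{\omega^2}{3\alpha^2}+CV(z_0)\big(\alpha^\theta+Ne^{-\theta N}\big).$$

The constants here do not depend on $K$ or on the windows. Choose $\alpha$, and then $\omega$, so that $P(\mathcal C^c)\le c_0/16$ for all large $M$.

*Step 4: conditional independence.* In the perturbed run, let $\xi_j$ be the normalized position on first reaching level $\ell_j$. Let $\xi_j'$ be the normalized position just after the $j$-th perturbation, and let $\hat\zeta$ be the normalized position on first reaching level $N$. Let $\mathcal G$ be the $\sigma$-algebra generated by all of these variables.

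After the $j$-th perturbation, the normalized run depends on its past only through $\xi_j'$. By the strong Markov property, the $U_j$ are therefore independent given $\mathcal G$, and the conditional law of $U_j$ depends only on $(\xi_j,\xi_j')$.

On $\mathcal C$, the pair $(\xi_j,\xi'_j)$ agrees with a fixed function of

$$\zeta_{\ell_j},\qquad \zeta_{\ell_j+n_j}+2^{-i_j}U_j,\qquad U_1,\dots,U_{j-1}.$$

The variables $U_1,\dots,U_{j-1}$ are independent of $U_j$ and of the original run. So any predictor of $U_j$ from this list has mean square error at least $E\,v_{n_j}(\zeta_{\ell_j},i_j)$. On $\mathcal C$, the variable $E(U_j\mid\mathcal G)$ agrees with such a predictor that takes values in $[-\frac12,\frac12]$. Hence

$$E\operatorname{Var}(U_j\mid\mathcal G)\ge E\,v_{n_j}(\zeta_{\ell_j},i_j)-P(\mathcal C^c).$$

By (6), the variable $K^{-1}\sum_j\operatorname{Var}(U_j\mid\mathcal G)$ has mean at least $c_0/4$. It lies in $[0,1]$, so it is at least $c_0/8$ on an event $\mathcal A\in\mathcal G$ of probability at least $c_0/8$.

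*Step 5: conclusion.* Let $\tilde\zeta=\hat\zeta-\sum_j\epsilon_jU_j$, which equals $\zeta_N$ on $\mathcal C$. Given $\mathcal G$, and on $\mathcal A$, the summands are independent, bounded by $\eta$, and have total variance at least $\omega^2c_0/8$. By the Berry–Esseen theorem, $\tilde\zeta$ falls in an interval of length $l\ge\eta$ with conditional probability at most $C'l$. The constant $C'$ depends only on $\omega$ and $c_0$. Thus

$$P(\zeta_N\notin\Gamma)\ge P(\mathcal A)-P(\mathcal C^c)-C'|\Gamma|\ge\frac{c_0}{16}-C'|\Gamma|.$$

Given $T$, take $M=\lfloor\chi T/2\rfloor$. The times $\tau_N$ are distinct, and $P(\tau_{2M}\le T)\to1$ by Lemma 2(b). Summing over the values of $N$ that satisfy (6) shows that the lower limit is at least $(\chi c_0/4)(c_0/16-C'|\Gamma|)$. ∎

We can now prove our main result.

**Theorem 1** *Suppose that Assumptions 1, 2 and 3 hold. Then the chain $z_t$ has exactly one stationary law $\pi$, and $\pi$ is equivalent to Lebesgue measure. For every $x_0\in\mathbf R$ and $\sigma_0>0$, almost surely, the empirical laws of $z_t$ converge weakly to $\pi$ and*

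$$\lim_{t\to\infty}\frac{\log|x_t|}t=\lim_{t\to\infty}\frac{\log\sigma_t}t=-r,\qquad r=\log\beta\int g\,d\pi>0 .$$

**Proof.** Let $\pi$ be an ergodic stationary law. By Birkhoff's theorem, there is a point $z_0$ for which the averages in Proposition 1 converge to $1-\pi(\Gamma)$ for every $\Gamma$ with rational endpoints. Hence $\pi(\Gamma)\le1-c_1+C_1|\Gamma|$ for all such $\Gamma$, and $\pi$ is not singular.

The moves are affine bijections, so the chain preserves both absolute continuity and singularity. The absolutely continuous part of $\pi$ is thus stationary, and by ergodicity it is all of $\pi$. Every move has probability at least $p_*$. So the set where the density is positive is invariant, up to null sets, under the dense group of translations by $\mathbf Z[\beta,\gamma]$. It therefore has a null complement. Distinct ergodic laws are mutually singular, so there is at most one. By ergodic decomposition, there is at most one stationary law.

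Now fix any $z_0$, and let $\pi_T=T^{-1}\sum_{t<T}\delta_{z_t}$. We argue as in Breiman [3]. If $\sup_tE\phi(z_t)^2<\infty$, then the strong law for martingales gives

$$\pi_T(\phi)-\pi_T(\mathcal T^n\phi)\to0\quad\text{almost surely, for each }n.$$

We apply this to three countable families of functions.

- For $\phi=\sqrt V$, Lemma 1 gives $\mathcal T\phi\le\sqrt\rho\,\phi+C$. Hence $\limsup_T\pi_T(\sqrt V)\le C$, and the sequence $\pi_T$ is tight.
- For the indicator $\phi$ of a short open interval $I$ with rational endpoints, (3) gives $\mathcal T^n\phi\le C\sqrt V\,(|I|^\theta+e^{-\theta n})^{1/2}$. Hence every limit point of $\pi_T$ gives $I$ mass at most $C|I|^{\theta/2}$, and so has no atoms.
- For $\phi$ in a countable dense set of continuous functions with compact support, $\mathcal T\phi$ is bounded and continuous outside $\Delta$. Hence every limit point is stationary.

Thus a stationary law $\pi$ exists, and $\pi_T\to\pi$ almost surely.

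The variables $k_t-g(z_{t-1})$ are bounded martingale differences, and $g$ is continuous outside $\Delta$. So $S_t/t\to\int g\,d\pi$, which is positive by Lemma 2(b). Finally, (3) and Lemma 2(a) show that $P(|z_t|\le e^{-\epsilon t})$ and $P(|z_t|\ge e^{\epsilon t})$ are summable for each $\epsilon>0$. Therefore $t^{-1}\log|z_t|\to0$ almost surely. ∎

## 4 PRACTICAL RELEVANCE

### 4.1 FEASIBLE PARAMETERS

Lemma 1 of [5] asserts the super-martingale property for large $\lambda$, with $c=0$ and $W=(3\gamma+1)/(4(1-\gamma))$. We cannot use that statement as printed. When $z_0$ is just above $(1+\beta)/2$, the best move is an expansion, and it increases $Z_t$ by nearly $W(\beta-1)-1=(1-\gamma)/(4\gamma)>0$. For large $\lambda$ this move is selected with probability close to one. Allowing $c>0$ removes the difficulty.

**Proposition 2** *Suppose that $f$ satisfies Assumption 1. Then Assumption 2 holds*

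*(a) for every $\gamma$ and $\nu_1,\nu_2,\nu_3$, once $\lambda$ is large enough;*

*(b) for $\gamma=0.55$, $(\nu_1,\nu_2,\nu_3)=(0.7,0.05,0.25)$ and $\lambda=5$.*

**Proof.** Take $\sigma_0=1$ and $x_0=z\ge0$. Let $\mathrm{in}(d)$ and $\mathrm{out}(d)$ be the steps of length $d$ toward and away from the optimum.

(a) Let $c=\gamma$ and $W=1/4$. A best move is $\mathrm{in}(d)$ with $d$ closest to $z$.

- If $d=\gamma$, then $Z_1\le\gamma+\gamma/4$ and $Z_0\ge\gamma+1/4$.
- If $d=1$, then $z\ge(1+\gamma)/2$ and $Z_1=\gamma+1/4$.
- If $d=\beta$, then $z\ge(1+\beta)/2$ and $Z_0-Z_1=\min(\beta,z-1)-(\beta-1)/4$.

In each case $Z_0-Z_1\ge(1-\gamma)/4$. No move increases $Z_t$ by more than $3$, and a best move is missed with probability at most $(1-\min_i\nu_i/2)^\lambda$. Thus for large $\lambda$,

$$E_zZ_1\le Z_0-(1-\gamma)/8\quad\text{for all }z.\tag{7}$$

Also $\delta\to1$ as $\lambda\to\infty$.

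(b) Here $\delta>0.04$. Let $c=0$ and $W=3/2$. Steps of lengths $\gamma$, $1$ and $\beta$ change $Z_t$ by at most $-0.125$, $1$ and $3.05$, respectively. At a point of $\Delta$, the law of $Z_1$ is a mixture of its one-sided limits, so we may assume $z\notin\Delta$.

Suppose that $z<(\beta-\gamma)/2$. A contraction is selected unless one of two events occurs. The first is that $\mathrm{in}(1)$ is sampled and $\mathrm{in}(\gamma)$ is not. It has probability $0.65^5-0.625^5<0.021$, and the change is then at most $1$. The second is that neither $\mathrm{in}(1)$ nor a contraction is sampled, which has probability $0.275^5<0.002$. The expected change is at most $-0.125\cdot0.977+0.021+3.05\cdot0.002<0$.

Suppose that $z>(\beta-\gamma)/2$. Every inward step now beats every outward step, so the outward steps contribute at most $3.05/32<0.096$. The step $\mathrm{in}(1)$ does not increase $Z_t$. The step $\mathrm{in}(\gamma)$ changes it by $-1.225$ and has probability at least $0.85^5-0.5^5>0.41$. If $z<(\beta+\gamma)/2$, then $\mathrm{in}(\beta)$ has probability $0.625^5-0.5^5<0.065$ and adds at most $1.78$. Otherwise it has probability at most $1-0.875^5<0.49$ and adds at most $0.68$. The expected change is at most $0.096-0.502+0.334<0$. ∎

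### 4.2 ADMISSIBLE CONTRACTION FACTORS

For algebraic $\beta$, the polynomial bound in Assumption 3 is Liouville's inequality. A rational number in $(1,2)$ is not an algebraic integer, so Assumption 3 holds for every rational $\gamma$.

For general $\beta$ we use a theorem of Varjú [15, Theorem 1]. It states that for all $\beta>1$ outside a set of Hausdorff dimension zero, the following holds for some constant $A$. Every word of length $l$ in the maps $z\mapsto\beta z$, $z\mapsto z+1$ and their inverses is either the identity or at distance at least $A^{-l}$ from it. For $Q$ as in Assumption 3, translation by $Q(\beta)$ is a word of length $O(n)$, so the polynomial bound follows. The Pisot and Salem numbers are countable. This proves the following.

**Corollary 2** *Under Assumptions 1 and 2, the conclusions of Theorem 1 hold for every rational $\gamma\in(1/2,1)$, and for every algebraic $\gamma$ whose reciprocal is neither Pisot nor Salem. They also hold for all $\gamma$ outside a fixed set of Hausdorff dimension zero.*

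In particular, with the parameters of Proposition 2(b), Algorithm A has one rate of linear convergence from all initial states.

## 5 DEPENDENCE ON THE INITIAL POINT

When $\beta$ is a Pisot number, its other conjugates are contracting, and the escape argument of Lemma 3 is unavailable. We show that Theorem 1 is then false.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and that $\beta$ is a Pisot number. For every $z_0\in\mathbf Q(\beta)$, the chain is positive recurrent on $\mathcal O(z_0)$, and Algorithm A converges at a positive rate that depends only on this orbit. There are infinitely many such orbits, and hence infinitely many mutually singular stationary laws.*

**Proof.** Choose an integer $q\ge1$ with $qz_0\in\mathbf Z[\beta]$, and let $\epsilon\in(0,1)$. By Lemma 2(a,b) and the Markov property,

$$P\big(S_t-S_u\le\chi(t-u)\big)\le CV(z_0)e^{-\theta(t-u)}.$$

Hence there is an integer $R$, independent of $t$, such that with probability at least $1-\epsilon$,

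$$|z_t|\le R\qquad\text{and}\qquad S_t-S_u\ge\chi(t-u)-R\quad\text{for all }0\le u\le t.$$

On this event, the identity $z_t=\beta^{S_t}z_0+\sum_{u=1}^tb_u\beta^{S_t-S_u}$ shows that $q\beta^Rz_t$ is an algebraic integer. The other conjugates of $\beta$ have modulus less than one, so the same identity bounds the other conjugates of $z_t$ independently of $t$. Only finitely many algebraic integers in $\mathbf Q(\beta)$ have all conjugates below a given bound. Thus one finite set contains $z_t$ with probability at least $1-\epsilon$ for every $t$.

The irreducible chain on $\mathcal O(z_0)$ is therefore positive recurrent. By the ergodic theorem, the rate is $\log\beta$ times the stationary mean of $g$.

Let $d$ be the absolute value of the norm of $\beta$, so that $d\gamma\in\mathbf Z[\beta]$. Let $q\neq q'$ be primes that do not divide $d$. If $1/q'\in\mathcal O(1/q)$, then $q/q'\in\mathbf Z[\beta,\gamma]$, and so $d^nq/q'$ is an algebraic integer for some $n$. This is impossible, so these orbits are distinct. ∎

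Different stationary laws could still have the same rate. The next theorem shows that for the golden ratio they need not.

**Theorem 3** *Let $\gamma=(\sqrt5-1)/2$ and $\nu_1<\nu_2$, and suppose that $f$ satisfies Assumption 1. For large $\lambda$, let $r_0(\lambda)$ be the rate when $x_0/\sigma_0\in\mathbf Z[\gamma]$, and let $r_1(\lambda)$ be the rate when $x_0/\sigma_0\in1/\sqrt5+\mathbf Z[\gamma]$. Then*

$$\lim_{\lambda\to\infty}r_0(\lambda)=\tfrac12\log\beta,\qquad\lim_{\lambda\to\infty}r_1(\lambda)=\log\beta .$$

*For all large $\lambda$, there is a residual set of values $x_0/\sigma_0$ from which $t^{-1}\log(|x_t|+\sigma_t)$ almost surely has no limit.*

**Proof.** The rates exist by Proposition 2(a) and Theorem 2. Here $\beta=1+\gamma$, so $\mathbf Z[\beta,\gamma]=\mathbf Z[\gamma]$. Let $\Lambda=\mathbf Z[\gamma]/\sqrt5$. Both $\mathbf Z[\gamma]$ and $\Lambda\setminus\mathbf Z[\gamma]$ are invariant under the moves. The positive points of $\Delta$ are

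$$\gamma^2/2,\quad\gamma/2,\quad1/2,\quad\beta/2,\quad\sqrt5/2,\quad\beta^2/2,$$

and none of them lies in $\Lambda$.

By symmetry, $y_t=|z_t|$ is a Markov chain. On $\Lambda$, as $\lambda\to\infty$, its transition probabilities converge to those of the map given by the best move:

$$\Phi(y)=\begin{cases}|\beta y-1|,&0\le y<\beta/2,\\ |y-1|,&\beta/2<y<\beta^2/2,\\ |\gamma y-1|,&y>\beta^2/2.\end{cases}$$

These three branches have $k=1$, $0$ and $-1$, respectively.

For large $\lambda$, the constants in Lemma 1 can be chosen independently of $\lambda$. Indeed, we may take $a=1/2$, since an expansion is selected with probability tending to one when $|z|>\beta$, and on $J$ we may use (7) in place of strict concavity. The constants in Lemma 2(a,b), and the finite sets in the proof of Theorem 2, are then also independent of $\lambda$. So on either orbit, the stationary laws $\pi_\lambda$ of $y_t$ are tight in the discrete topology. Every limit point is invariant under $\Phi$, and hence is supported on cycles of $\Phi$.

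We now list the cycles in $\Lambda$. The interval $[0,1]$ is invariant, and $\Phi(y)<y$ for $y>1$, so every cycle lies in $[0,1]$. Every cycle also meets $[0,\beta/2)$, and the first return map to this interval is

$$\Psi(y)=\begin{cases}\beta y,&y<\gamma^3/2,\\ |\beta y-1|,&y>\gamma^3/2.\end{cases}$$

The first branch takes two iterations, and the second takes one. Let $y'$ be the conjugate of $y$. Since $\beta'=-\gamma$, we have $|\Psi(y)'|\le\gamma|y'|+1$. So $|y'|\le1/(1-\gamma)=\beta^2$ on any cycle of $\Psi$.

The points of $\Lambda$ are $y=(j+n/\sqrt5)/2$ with integers $j\equiv n\pmod 2$, and $y'=j-y$. The conditions $0\le y<\beta/2$ and $|y'|\le\beta^2$ force $-2\le j\le3$ and leave ten points. Three of them lie in $\mathbf Z[\gamma]$, and $\Psi$ acts on these by

$$\gamma\mapsto0\mapsto0,\qquad\gamma^2\mapsto\gamma^2 .$$

In the coordinates $(j,n)$, it acts on the other seven by

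$$(-2,6)\mapsto(0,2)\mapsto(1,-1)\mapsto(2,-2)\mapsto(2,-4)\mapsto(-1,3)\mapsto(1,1)\mapsto(-1,3).$$

Thus $\Phi$ has just one cycle in $\Lambda\setminus\mathbf Z[\gamma]$, namely $\{0.1708\ldots,\ 0.7236\ldots\}$. Both of its moves are contractions, so $r_1(\lambda)\to\log\beta$.

In $\mathbf Z[\gamma]$ the cycles of $\Phi$ are $\{0,1\}$ and $\{\gamma^2\}$. On the first, only one move in two is a contraction. It remains to show that $\pi_\lambda(\gamma^2)\to0$.

From $y=0$, every move leads to $y=1$. From $y=1$, the chain returns to $0$ whenever $\mathrm{in}(1)$ is sampled. So the stationary flow out of $\{0,1\}$ is at most $(1-\nu_2/2)^\lambda$. At $y=\gamma^2$, the second best move is $\mathrm{in}(1)$, which leads to $\gamma$. At $y=\gamma$, the best move leads to $0$. So the flow into $\{0,1\}$ is at least

$$\pi_\lambda(\gamma^2)\Big[\Big(1-\frac{\nu_1}2\Big)^\lambda-\Big(1-\frac{\nu_1+\nu_2}2\Big)^\lambda\Big]\Big[1-\Big(1-\frac{\nu_1}2\Big)^\lambda\Big].$$

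The two flows are equal and $\nu_1<\nu_2$, so $\pi_\lambda(\gamma^2)\to0$. Hence $r_0(\lambda)\to\frac12\log\beta$.

Finally, fix $\lambda$ so large that $r_0<r_1$. For fixed $t$, the law of $S_t$ is locally constant in $z_0$ at every point of $\Lambda$. This is because the maps $y\mapsto|\beta^ky\pm1|$ are continuous and $\Lambda$ avoids the positive points of $\Delta$. The ties at $0$ affect only the sign of $z_t$. For $i\in\{0,1\}$ and $n\ge1$, consider the set of $z_0$ for which some $t\ge n$ satisfies

$$P_{z_0}\big(|S_t\log\beta/t-r_i|<1/n\big)>1-2^{-n}.$$

It contains a neighborhood of every point of the $i$-th orbit, and both orbits are dense. The intersection of these sets over $i$ and $n$ is therefore residual. From any point in it, the Borel–Cantelli lemma shows that almost surely both $r_0$ and $r_1$ are limit points of $S_t\log\beta/t$. ∎

## 6 DISCUSSION

Under the drift condition and Assumption 3, Algorithm A has a single rate, just like an ES with continuous mutations. The mechanism is different. The law of $z_t$ has finite support at every time and is singular with respect to $\pi$. The initial point is forgotten because small differences between alternative sequences of moves are magnified and accumulate. For a Pisot factor and an initial point in $\mathbf Q(\beta)$, the chain instead keeps returning to the same exact values.

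This has a consequence for experiments. With the golden section, $\nu_1<\nu_2$ and a large population, every integer value of $x_0/\sigma_0$ gives about half the rate obtained from $1/\sqrt5$. Repeating a run with different random seeds would not reveal the difference.

Several problems remain open. Our results do not cover Salem numbers, or the transcendental numbers that violate Assumption 3. We have shown that the rate depends on the initial point only for the golden ratio with $\nu_1<\nu_2$ and large $\lambda$. For other Pisot numbers, and for small $\lambda$, we have shown only that the stationary law is not unique. Finally, our analysis assumes exact arithmetic, and Theorem 1 does not bound the time needed to forget the initial point.
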